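\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{formula}[theorem]{Formula}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\mathtt{D}}
\newcommand{\Dtrv}{\D^{\mathtt{trv}}}
\newcommand{\Dstd}{\D^{\mathtt{std}}}
\newcommand{\Drrs}{\D^{\mathtt{rrs}}}
\newcommand{\Ddef}{\D^{\mathtt{def}}}
\newcommand{\Res}{\textnormal{-}\mathtt{Res}}
\newcommand{\TRes}{\textnormal{-}\mathtt{TermRes}}
\newcommand{\Q}{\mathtt{Q}}
\newcommand{\LDQ}{\mathtt{LDQ}}
\newcommand{\mLDQ}{\mathtt{mLDQ}}
\newcommand{\QCDCL}{\mathtt{QCDCL}}
\newcommand{\Dord}{\D\textnormal{-}\mathtt{ORD}}
\newcommand{\Or}{\mathtt{Or}}
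\newcommand{\Pad}{\mathtt{Pad}}
\newcommand{\Eq}{\mathtt{Equality}}
\newcommand{\OrEq}{\mathtt{OrEq}}
\newcommand{\NegOrEq}{\mathtt{NegOrEq}}
\newcommand{\LQP}{\mathtt{LQParity}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\lv}{\mathrm{lv}}
\newcommand{\red}{\mathrm{red}}

\title{On QCDCL with Dependency Schemes:\\
Lower Bounds for Every Decision Order,\\ and Soundness Beyond Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
QBF solvers based on quantified conflict-driven clause learning (QCDCL) produce proofs in long-distance Q-resolution. Dependency schemes let them reduce more literals and branch outside the quantifier order. Choudhury and Mahajan formalised the resulting proof systems, proved them sound for normal schemes, and asked for lower bound techniques that survive the relaxed decision order.

We give such a technique. It applies whenever propagation and learning use the same scheme, and it assumes nothing about the decision order, the reduction policy or cube learning. Let $\Phi$ be a false QBF with $d$ universal blocks. For any normal scheme, a QCDCL refutation of a padded disjunction of $d+1$ copies of $\Phi$ yields a plain Q-resolution refutation of $\Phi$ with no more resolution steps. For fixed $d$ and a suitable policy, this is tight up to a polynomial.

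We obtain formulas of size $O(n)$ that have long-distance refutations of linear length but need size $2^{\Omega(n)}$ in all these QCDCL systems, for every monotone scheme that is sound for Q-resolution. They separate the modified long-distance Q-resolution of B\"ohm and Beyersdorff from the full calculus. Dependency learning, where propagation and learning use different dependencies, refutes them with $2n$ conflicts. A dual lower bound holds for cube learning on true formulas.

The restriction behind these bounds also has a benefit. In the same QCDCL systems, long-distance clause learning is sound with every fully exhibited scheme, although long-distance Q-resolution itself is not.
\end{abstract}

\section{Introduction}\label{sec:intro}

Clause learning for SAT has an exact proof-theoretic description. With free choice of decisions and restarts, it is polynomially equivalent to resolution \cite{PD11,AFT11}. Its extension to quantified Boolean formulas, QCDCL, produces proofs in long-distance Q-resolution, $\LDQ\Res$ \cite{ZM02,BJ12}. Here the equivalence fails: standard QCDCL, which decides variables in quantifier order, is exponentially weaker than $\LDQ\Res$ \cite{BB23}.

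Several additions to QCDCL remove known instances of this weakness. The $\Eq$ formulas, which give the separation in \cite{BB23}, become easy if universal variables may be decided early \cite{BB23}, if cubes are learnt \cite{BPB24a}, or if the reflexive resolution path dependency scheme $\Drrs$ is used \cite{CM24}. One would like to know whether some combination of these additions closes the gap.

Choudhury and Mahajan \cite{CM25} set up proof systems that combine all three. A dependency scheme $\D$ governs propagation and learning, and under the policy $\Dord$ it also governs decisions. They prove soundness when the scheme used for learning is \emph{normal} in the sense of \cite{PSS19a}. They also separate $\Dord$ from long-distance resolution for three specific schemes, by reducing to a lower bound for decisions in quantifier order. As their main open problem, they ask for lower bound techniques for the relaxed order itself.

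The general techniques available, the $XT$-property \cite{BB23} and gauge \cite{BoB23}, were developed for three quantifier blocks and decisions in quantifier order. Lower bounds are also known for particular relaxed policies \cite{BPB24b,BoB24}, and these exploit what the chosen policy forces or forbids. When both decisions and reductions are free, B\"ohm and Beyersdorff \cite{BoB24} characterise QCDCL by a fragment of $\LDQ\Res$ that they call modified long-distance Q-resolution. To our knowledge, it has been open whether this fragment is weaker than $\LDQ\Res$.

In this work, $\QCDCL(\D)$ denotes QCDCL with the scheme $\D$ in propagation and learning, with arbitrary decisions, optional reductions and optional cube learning. Our contributions are as follows.

\medskip\noindent\textbf{A lower bound technique for every decision order:}
Let $\Phi$ be a false QBF with $d$ universal blocks. We take the disjunction of $d+1$ copies of $\Phi$ and add linearly many padding clauses. For every normal $\D$, a $\QCDCL(\D)$ refutation of this formula yields a Q-resolution refutation of $\Phi$ with no more resolution steps; Theorems~\ref{thm:lift} and~\ref{thm:main}. Thus every Q-resolution lower bound, however it was proved, gives a lower bound for all these systems at once. For fixed $d$, the bound determines the $\QCDCL(\D)$ complexity of the formula up to a polynomial.

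\medskip\noindent\textbf{The gap to long-distance resolution remains:}
We give formulas of size $O(n)$ that have tree-like $\LDQ\Res$ refutations with $4n+2$ resolution steps, but need size $2^{\Omega(n)}$ in $\QCDCL(\D)$; Theorem~\ref{thm:sep}. This holds for every monotone scheme that is sound for Q-resolution, and so for every normal scheme. In particular, modified long-distance Q-resolution is exponentially weaker than $\LDQ\Res$. Under the dual hypothesis on $\D$, the same holds for cube learning on true formulas; Theorem~\ref{thm:true}.

\medskip\noindent\textbf{Dependency schemes do not simulate dependency learning:}
The solver DepQBF uses a dependency scheme \cite{LE17}, while Qute learns dependencies during the search \cite{PSS19b}. Dependency learning was known to give exponential speedups over QCDCL in quantifier order \cite{PSS19b}. It refutes our false formulas with $2n$ conflicts; Lemma~\ref{lem:deplearn}. So its advantage cannot be matched by any decision order, even together with cube learning and any scheme of the above kind.

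\medskip\noindent\textbf{Soundness beyond normal schemes:}
A scheme is \emph{fully exhibited} if every true formula has Skolem functions that use only the dependencies it reports \cite{BB16}. This semantic condition suffices for Q-resolution, but not for long-distance resolution \cite{BCSS16,BBCSS19}. New schemes therefore come with a separate proof of normality; see \cite{CP26} for a recent case. We show that full exhibition does suffice for long-distance clause learning in $\QCDCL(\D)$, and that its dual suffices for long-distance cube learning; Theorem~\ref{thm:sound}. This admits a polynomial-time scheme that, on some formulas, is exponentially better than every normal scheme; Theorem~\ref{thm:gain}.

\medskip
The lower bounds and the soundness theorem start from one fact, observed for the trivial scheme in \cite{BoB24}. A clause containing both $u$ and $\bar u$ never propagates a variable that depends on $u$. So in each learning step, at most one premise has such a pair blocked by the pivot.

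\paragraph*{Organisation of the paper:}
Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:sound} identifies the fragment of long-distance resolution that QCDCL uses and proves it sound. Section~\ref{sec:lower} develops the lower bound technique, introduces the separating formulas and compares the systems. Section~\ref{sec:concl} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

QBFs are closed and in prenex conjunctive normal form, with no tautological clauses in the matrix. Clauses and cubes are sets of literals. The empty clause is $\square$ and the empty cube is $\top$. A partial assignment $\tau$ \emph{satisfies} a matrix if it makes some literal of every clause true. The restriction $\Phi[\tau]$ is obtained by deleting the satisfied clauses, the false literals and the quantifiers of the assigned variables.

A \emph{model} is a family $f=(f_e)$ of Skolem functions, one for each existential variable $e$ and depending only on universal variables left of $e$, that satisfies the matrix under every universal assignment. A \emph{countermodel} is the dual family of Herbrand functions.

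A universal variable $u$ is \emph{merged} in a clause $C$ if $u,\bar u\in C$. We write $u^*$ for $u\vee\bar u$, and $M(C)$ for the set of merged variables of $C$.

\subsection{Resolution systems and dependency schemes}

The trivial relation $\Dtrv(\Phi)$ consists of the pairs $(y,z)$ of differently quantified variables with $y$ left of $z$. A \emph{dependency scheme} assigns to each $\Phi$ a relation $\D(\Phi)\subseteq\Dtrv(\Phi)$. We omit $\Phi$ when it is clear, and say that $z$ \emph{depends on} $y$ if $(y,z)\in\D$.

The system $\LDQ(\D)\Res$ has the clauses of the matrix as axioms, and two rules.
\begin{itemize}
\item \emph{Reduction} deletes a universal literal from a clause, provided no existential variable of the clause depends on its variable.
\item \emph{Resolution} derives $A\vee B$ from $A\vee x$ and $B\vee\bar x$, where $x$ is existential. If $\ell\in A$ and $\bar\ell\in B$, then $\var(\ell)$ must be a universal variable on which $x$ does not depend.
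\end{itemize}
Forbidding tautological resolvents gives $\Q(\D)\Res$ \cite{SS16}. For $\D=\Dtrv$ we write $\LDQ\Res$ and $\Q\Res$, and $\red(C)$ is the result of applying all $\Dtrv$-reductions to $C$.

The term systems $\LDQ(\D)\TRes$ and $\Q(\D)\TRes$ are dual. They work with cubes and exchange the two quantifiers. Their axioms are the non-contradictory cubes that satisfy the matrix.

A \emph{refutation} derives $\square$, and a \emph{verification} derives $\top$. We assume that every line of a derivation is used to derive the last one. The \emph{length} of a derivation is its number of resolution steps. For false $\Phi$, let $q(\Phi)$ be the least length of a $\Q\Res$ refutation.

\begin{definition}[\cite{PSS19a}]
A scheme $\D$ is \emph{monotone} if $\D(\Phi[\tau])\subseteq\D(\Phi)$ for all $\Phi$ and $\tau$. It is \emph{simple} if, whenever the prefix starts with a universal block, no variable of that block occurs in both polarities in an $\LDQ(\D)\Res$ derivation. It is \emph{normal} if it is monotone and simple.
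\end{definition}

The trivial scheme, the standard scheme $\Dstd$ and the scheme $\Drrs$ are normal, and $\LDQ(\D)\Res$ is sound for every normal $\D$ \cite{PSS19a}. We will not need the definitions of $\Dstd$ and $\Drrs$.

\begin{definition}
A model or countermodel \emph{respects} $\D$ if the function for each variable $z$ depends only on variables $y$ with $(y,z)\in\D$. A scheme is \emph{fully exhibited} \cite{BB16} if every true QBF has a model that respects it. It is \emph{dually exhibited} if every false QBF has a countermodel that respects it.
\end{definition}

\subsection{The QCDCL proof systems}\label{sec:qcdcl}

Our lower bounds and soundness results are independent of the solver's policies, so we use a single permissive definition.

A \emph{trail} is a sequence of literals on distinct variables. Let $\alpha$ be a trail, and let $A$ be an original or learnt clause with no literal true under $\alpha$.
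\begin{itemize}
\item $A$ is \emph{conflicting} if $\alpha$ falsifies all its existential literals.
\item $A$ can \emph{propagate} an unassigned existential literal $p\in A$ if $\alpha$ falsifies all other existential literals of $A$, and all universal literals of $A$ on whose variables $\var(p)$ depends. If $p$ is appended to $\alpha$ for this reason, then $A$ is its \emph{antecedent}.
\end{itemize}
Any unassigned literal may also be appended as a decision, at any time.

\emph{Conflict analysis} starts with a conflicting clause and moves backwards along the trail. At a propagated literal $p$ whose complement is in the current clause, it may resolve that clause with the antecedent of $p$. It may apply $\D$-reductions to the current clause and to antecedents. Any clause obtained in this way may be learnt. Cubes are propagated and learnt dually, and a subset of the trail that satisfies the matrix may serve as the starting cube.

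\begin{definition}
A $\QCDCL(\D)$ derivation is a sequence of trails, each with one conflict analysis, where a trail may use the constraints learnt from earlier trails. It is a refutation if it learns $\square$, and a verification if it learns $\top$. Its size is the total length of its trails.
\end{definition}

The size is at least the number of resolution steps. Every derivation in a system $\QCDCL^{\mathtt{ORD}}(\D,\mathtt{CubePol})$ of \cite{CM25} is a $\QCDCL(\D)$ derivation, whatever the decision policy and the cube policy. Every $\QCDCL(\Dtrv)$ derivation is also a $\QCDCL(\D)$ derivation.

QCDCL with arbitrary decisions and no reduction during propagation $p$-simulates $\Q\Res$ \cite[Theorem~6.9]{BB23}. Hence so does $\QCDCL(\D)$.

\section{One-sided resolution and the soundness of QCDCL}\label{sec:sound}

\subsection{The derivations that QCDCL produces}

\begin{definition}
A resolution step on the pivot $x$ is \emph{one-sided} if at least one premise has no merged variable on which $x$ depends. The system $\mLDQ(\D)\Res$ is $\LDQ(\D)\Res$ restricted to one-sided steps. The system $\mLDQ(\D)\TRes$ is its dual. For $\D=\Dtrv$ we write $\mLDQ\Res$.
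\end{definition}

The system $\mLDQ\Res$ is the modified long-distance Q-resolution of \cite{BoB24}. The next lemma extends their observation to arbitrary schemes. The part concerning the side condition of resolution is as in \cite{BB23,CM25}.

\begin{lemma}\label{lem:onesided}
For every scheme $\D$, a $\QCDCL(\D)$ refutation of size $r$ contains an $\mLDQ(\D)\Res$ refutation of length at most $r$. The dual statement holds for verifications.
\end{lemma}

\begin{proof}
Consider a step that resolves the current clause $C$ with the possibly reduced antecedent $A$ of $p$. Let $\alpha$ be the trail before $p$. Each literal of $C$ comes from the conflicting clause or from the antecedent of a later literal. So no literal of $C$ is true under $\alpha$, and the same holds for $A$.

Let $\ell\in A\setminus\{p\}$ be an existential literal, or a universal literal on whose variable $\var(p)$ depends. Then $\bar\ell$ is true under $\alpha$. Hence $\bar\ell\notin C$, which is the side condition of resolution. Also $\bar\ell\notin A$, which makes the step one-sided.
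\end{proof}

Cubes affect a refutation only by putting universal literals on trails. They play no role in the extracted clause derivation.

\subsection{Soundness for fully exhibited schemes}

In a one-sided derivation, a clause with merged variables has a meaning that does not refer to how it was derived. For any values of the other universal variables, \emph{some} values of the merged variables make the rest of the clause true.

\begin{theorem}\label{thm:sound}
If $\D$ is fully exhibited, then $\mLDQ(\D)\Res$ and $\QCDCL(\D)$ refute only false QBFs. If $\D$ is dually exhibited, then $\mLDQ(\D)\TRes$ and $\QCDCL(\D)$ verify only true QBFs.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:onesided} it suffices to treat the resolution systems. Let $f$ be a model that respects $\D$. Below, $\beta$ and its variants are total assignments to the universal variables.

An existential literal \emph{holds at} $\beta$ if $f(\beta)$ makes it true. Say that $\beta$ \emph{opposes} $C$ if it falsifies every universal literal of $C$ whose variable is not merged in $C$. Call $C$ \emph{valid} if, for every $\beta$ that opposes $C$, some existential literal of $C$ holds at some $\beta'$ that differs from $\beta$ only on $M(C)$. The empty clause is not valid. We show by induction that every derived clause is valid.

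\emph{Axioms.} These are valid, with $\beta'=\beta$, because $f$ is a model.

\emph{Reduction.} Let $C$ be obtained from $C'$ by deleting a literal $\ell$ on $u$, and let $\beta$ oppose $C$. Reset $u$ so that $\ell$ is false. The new assignment opposes $C'$, so a change on $M(C')$ makes some existential literal hold. Now give $u$ its original value $\beta(u)$. The literal still holds, since its variable does not depend on $u$. The final assignment differs from $\beta$ only on $M(C')\setminus\{u\}=M(C)$.

\emph{Resolution.} Let $C$ be the resolvent of $C_1\ni p$ and $C_2\ni\bar p$, where $C_2$ has no merged variable on which $\var(p)$ depends. Put $W_i=M(C)\cap\var(C_i)$, and note that $M(C_i)\subseteq W_i$. An assignment that opposes $C$ can be made to oppose $C_i$ by a change on $W_i$. Since $C_i$ is valid, we get:
\begin{quote}
$(\ast)$ Any assignment that opposes $C$ can be changed on $W_i$ so that some existential literal of $C_i$ holds. The result still opposes $C$.
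\end{quote}
Moreover, $\var(p)$ depends on no variable of $W_2$. Indeed, suppose it depends on $u$, and $\ell\in C_2$ is a literal on $u$. Then $\bar\ell\notin C_2$ by the choice of $C_2$, and $\bar\ell\notin C_1$ by the side condition. So $u\notin M(C)$.

Now let $\beta$ oppose $C$. Apply $(\ast)$ with $i=1$ to obtain $\beta_1$. If the literal that holds is not $p$, it belongs to $C$ and we are done. Otherwise apply $(\ast)$ with $i=2$ to $\beta_1$, obtaining $\beta_2$. Only variables of $W_2$ change, so $p$ still holds at $\beta_2$. The literal of $C_2$ that holds at $\beta_2$ is therefore not $\bar p$, and it belongs to $C$. Both $\beta_1$ and $\beta_2$ differ from $\beta$ only on $M(C)$, so $C$ is valid.

For verifications, negate all cubes, exchange the quantifiers, and let $f$ be a countermodel that respects $\D$. No play of $f$ satisfies an axiom cube, so the negated axioms are valid. The induction is the same.
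\end{proof}

The proof never uses the linear order of the prefix. So one-sided long-distance resolution is sound for dependency QBFs (DQBFs), whereas the unrestricted calculus is not \cite{BCSS16}. The following scheme shows that the difference also matters for QBFs.

\begin{definition}[The scheme $\Ddef$]
Let $e$ be existential, and let $Y$ be a set of at most two variables left of $e$. We say that $Y$ \emph{locally defines} $e$ if there is a variable $w$ with the following property: the clauses that mention only variables of $Y\cup\{e,w\}$ have no two satisfying assignments that agree on $Y$ and differ on $e$.

To compute $\Ddef$, start with $\Dtrv$ and process the existential variables $e$ from left to right. Delete $(u,e)$ if $e$ is locally defined by a set that contains neither $u$ nor an existential variable still depending on $u$.
\end{definition}

This expresses the familiar idea that a gate variable depends only on its inputs, and it is computable in polynomial time. Every model respects $\Ddef$. By induction, flipping $u$ leaves the defining set unchanged, and since both plays satisfy the matrix, it leaves $e$ unchanged. No pair $(e,u)$ is deleted, so every countermodel respects $\Ddef$ too. By Theorem~\ref{thm:sound}, $\QCDCL(\Ddef)$ is sound.

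\begin{example}\label{ex:unsound}
We adapt the DQBF example of \cite{BCSS16}. Take the prefix $\forall u\,v\,\exists x\,y\,z$, the binary clauses expressing $x=u$ and $y=\bar v$, and the clauses
\[
x\vee v\vee z,\qquad \bar x\vee\bar v\vee z,\qquad y\vee u\vee\bar z,\qquad \bar y\vee\bar u\vee\bar z .
\]
The formula is true: set $z=1$ exactly when $u=v$. The scheme $\Ddef$ deletes $(v,x)$ and $(u,y)$. So $\LDQ(\Ddef)\Res$ derives $v^*\vee z$ and $u^*\vee\bar z$, then $u^*\vee v^*$, and then $\square$. Hence this calculus is unsound, and $\Ddef$ is not normal. The step on $z$ is not one-sided.
\end{example}

\section{Lower bounds for arbitrary decision orders}\label{sec:lower}

\subsection{Disjunction as a tool}\label{sec:or}

In this subsection the scheme is $\Dtrv$. Let $\Phi_1,\dots,\Phi_k$ be QBFs on disjoint sets of variables, written as
\[
\Phi_i=\exists X^i_0\,\forall U^i_1\,\exists X^i_1\cdots\forall U^i_d\,\exists X^i_d\cdot\varphi_i ,
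\]
where blocks may be empty. Put $X_j=\bigcup_iX^i_j$ and $U_j=\bigcup_iU^i_j$.

\begin{definition}
The formula $\Or(\Phi_1,\dots,\Phi_k)$ has the prefix
\[
\exists X_0\,\forall U_1\,\exists X_1\cdots\forall U_d\,\exists X_d\,\exists s_1\cdots s_k .
\]
Its matrix consists of $s_1\vee\dots\vee s_k$ and the clauses $\bar s_i\vee C$ for $i\in[k]$ and $C\in\varphi_i$. The new variables $s_i$ are called \emph{selectors}. For a QBF $\Phi$ with $d$ universal blocks, $\Phi^\vee$ denotes this disjunction of $d+1$ disjoint copies of $\Phi$.
\end{definition}

This is the usual selector encoding, used for example for the random formulas of \cite{BBH19}. The formula is false exactly when all the $\Phi_i$ are false.

Variables in $X_j\cup U_j$ have \emph{level} $j$, and selectors have level $d$. So an existential $e$ depends on a universal $u$ exactly when $\lv(u)\le\lv(e)$. A \emph{$j$-clause} is a clause whose variables all have level at most $j$.

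\begin{theorem}\label{thm:lift}
Let $k\ge d+1$. From an $\mLDQ\Res$ refutation of $\Or(\Phi_1,\dots,\Phi_k)$ of length $r$, one can compute in polynomial time a $\Q\Res$ refutation of some $\Phi_i$ of length at most $r$. This remains true if all non-tautological supersets of the clauses of the matrix are allowed as axioms.
\end{theorem}

The idea is to follow the refutation while building Q-resolution derivations for several of the $\Phi_i$ at once. We ignore a clause as long as one of its merged variables is blocked by a literal other than a positive selector. The last such blocking literal must be resolved against a clause that we have not ignored. At that step we may have to give up one of the $\Phi_i$, but we also move one level outwards. There are only $d$ levels to lose, so some $\Phi_i$ survives.

\begin{proof}
For a clause $C$, put
\[
m(C)=\begin{cases}\min\{\lv(u):u\in M(C)\}-1&\text{if }M(C)\ne\emptyset,\\ d&\text{otherwise.}\end{cases}
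\]
Then $0\le m(C)\le d$. An existential variable depends on some merged variable of $C$ exactly when its level exceeds $m(C)$. Call $C$ \emph{tame} if all its existential literals, except possibly positive selector literals, have level at most $m(C)$.

An \emph{$i$-witness} is a fully reduced clause that we have already derived from $\Phi_i$ in $\Q\Res$. A witness contains no selectors, and each of its universal literals is blocked by one of its existential literals. Therefore
\begin{equation}\label{eq:wit}
\text{a witness contained in a tame clause $C$ is an $m(C)$-clause.}
\end{equation}

We go through the refutation in order and give every tame clause $C$ a label of one of two kinds.
\begin{itemize}
\item A \emph{local label} consists of a literal $\bar s_i\in C$ and an $i$-witness $E\subseteq C$.
\item A \emph{global label} consists of a level $j\in\{0,\dots,d\}$, a set $I\subseteq[k]$ with $|I|\ge j+1$, and an \emph{entry} $E_i\subseteq C$ for each $i\in I$. The entry $E_i$ is either an $i$-witness that is a $j$-clause, or the unit clause $s_i$. Entries of the second kind are allowed only if $m(C)\le j$.
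\end{itemize}
Each resolution step of the refutation will cost at most one Q-resolution step on witnesses. The empty clause is tame, and its label must be global with all entries equal to $\square$. Since $I\neq\emptyset$, this gives the required refutation. It remains to construct the labels.

\medskip\noindent\emph{Axioms.}
An axiom $C$ has $m(C)=d$. If it contains $\bar s_i\vee A$ with $A\in\varphi_i$, it gets the local label $(\bar s_i,\red(A))$. Otherwise it contains $s_1\vee\dots\vee s_k$, and it gets the global label with $j=d$, $I=[k]$ and $E_i=s_i$. Here we use $k\ge d+1$.

\medskip\noindent\emph{Reduction.}
Let the tame clause $C$ be obtained from $C'$ by deleting a literal on $u$. No existential variable of $C'$ depends on $u$. So $C'$ is tame and contains no selector, and no witness contained in $C'$ mentions $u$. The label of $C'$ is therefore a label of $C$.

\medskip\noindent\emph{Resolution.}
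Let the tame clause $C$ be the resolvent of $C_1$ and $C_2$ on the variable $x$. Merged variables of the premises stay merged, so
\begin{equation}\label{eq:m}
m(C)\le m(C_1)\qquad\text{and}\qquad m(C)\le m(C_2).
\end{equation}
Hence the only literal that can stop a premise from being tame is its pivot literal. Also, if a premise has a label that does not mention $x$, then that label is a label of $C$. So we may assume that the label of every tame premise mentions $x$.

\smallskip\noindent\emph{Case 1: some premise, say $C_1$, is not tame.}
Then the pivot literal of $C_1$ is not a positive selector literal, and $\lv(x)>m(C_1)$. Since the step is one-sided, $\lv(x)\le m(C_2)$. Thus $C_2$ is tame, and
\begin{equation}\label{eq:drop}
m(C)<\lv(x)\le m(C_2).
\end{equation}
In particular $m(C)<d$, so the tame clause $C$ contains no negative selector literal. The pivot literal of $C_2$ is not a negative selector literal either. So $C_2$ contains none, and its label is global, say $(j,I,(E_i)_{i\in I})$.

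The variable $x$ occurs in exactly one entry $E_c$. We have $\lv(x)\le j$. This is immediate if $E_c$ is a witness, and if $E_c=s_c$ it follows from $\lv(x)\le m(C_2)\le j$. By \eqref{eq:drop}, we get $0\le m(C)\le j-1$.

Give $C$ the global label with level $j-1$, index set $I\setminus\{c\}$ and the remaining entries. There are at least $j$ of them, and they are contained in $C$. The witnesses among them are $(j-1)$-clauses by \eqref{eq:wit}. Selector entries are allowed because $m(C)\le j-1$.

\smallskip\noindent\emph{Case 2: both premises are tame, and $x=s_c$.}
Say $s_c\in C_1$ and $\bar s_c\in C_2$. Both labels mention $x$. So $C_1$ has a global label, of some level $j$, with entry $E_c=s_c$, and $C_2$ has a local label $(\bar s_c,E)$. We have $E\subseteq C$ and $m(C)\le m(C_1)\le j$. By \eqref{eq:wit}, $E$ is a $j$-clause. Give $C$ the label of $C_1$ with $E_c$ replaced by $E$.

\smallskip\noindent\emph{Case 3: both premises are tame, and $x$ is a variable of $\Phi_c$.}
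The two labels contain $c$-witnesses $E'\subseteq C_1$ and $E''\subseteq C_2$ with opposite literals on $x$. Their resolvent is contained in $C$. We claim that it is not tautological.

Otherwise some universal variable $u$ occurs with opposite signs in $E'$ and $E''$. Then $\lv(u)>\lv(x)$ by the side condition of resolution, and $\lv(u)>m(C)$ because $u\in M(C)$. Since $E'$ is reduced, it has an existential literal of level at least $\lv(u)$. That literal is neither the pivot nor a selector, so it contradicts the tameness of $C$. This proves the claim.

One Q-resolution step followed by full reduction now gives a $c$-witness $E\subseteq C$. If one of the two labels is local, then $\bar s_c\in C$, and we give $C$ the local label $(\bar s_c,E)$. If both are global, take the one with the larger level $j$ and replace its entry for $c$ by $E$. Both $E'$ and $E''$ are $j$-clauses, so $E$ is one too. The other entries remain admissible by \eqref{eq:m}.
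\end{proof}

For example, the $\mathtt{QParity}$ formulas have one universal block. They are easy for standard QCDCL \cite{BB23} and exponentially hard for $\Q\Res$ \cite{BCJ19}. By Theorem~\ref{thm:lift}, the disjunction of two copies is exponentially hard for $\QCDCL(\Dtrv)$, under every policy.

For fixed $d$ and $k$, the theorem has a converse. The proof is a syntactic version of the product of decision lists in \cite{BBM20}.

\begin{proposition}\label{prop:converse}
If $q(\Phi_i)\le r$ for all $i\in[k]$, then $q(\Or(\Phi_1,\dots,\Phi_k))\le k(2r+1)^{k(d+1)}$.
\end{proposition}

\begin{proof}
Reducing as early as possible does not lengthen a $\Q\Res$ refutation. So $\Phi_i$ has a refutation $\pi_i$ with at most $N=2r+1$ lines, where each line $L$ equals $\red(\hat L)$ and $\hat L$ is an axiom or the resolvent of two earlier lines. Only the last line is empty.

Call a clause \emph{known} if it is tautological, or if a subclause of it has been derived from $\Or(\Phi_1,\dots,\Phi_k)$. We prove the following for $j=d,d-1,\dots,-1$.
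\begin{quote}
\emph{Claim.} Let $R$ be a $j$-clause without selectors, and let $L_i$ be a line of $\pi_i$ for each $i$. Suppose that for each $i$:
\begin{enumerate}
\item[(i)] $L_i$ is a $j$-clause, and $R$ contains all literals of $\hat L_i$ of level at most $j$;
\item[(ii)] $R\vee L$ is known for every $j$-clause $L$ that precedes $L_i$ in $\pi_i$.
\end{enumerate}
Then $R$ can be made known with at most $kN^{k(d-j)}$ further resolution steps.
\end{quote}
The case $j=-1$, with $R=L_i=\square$, is the proposition. In proving the claim we may assume that $R$ is not tautological.

Let $j=d$, so that $\hat L_i\subseteq R$ for all $i$. If every $\hat L_i$ is an axiom, resolve the $k$ clauses $\bar s_i\vee\hat L_i$ with $s_1\vee\dots\vee s_k$. Otherwise some $\hat L_i$ is a resolvent on a variable $x$. By (ii), both $R\vee x$ and $R\vee\bar x$ are known, so at most one step makes $R$ known.

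Let $j<d$. Obtain $R'$ from $R$ by adding all literals of level $j+1$ in the clauses $\hat L_i$. These literals are universal, and $R'$ is not tautological. It suffices to make $R'$ known, since the added literals can then be reduced.

Let $\Lambda_i$ list, in order, the lines before $L_i$ that are $(j+1)$-clauses but not $j$-clauses, followed by $L_i$ itself. Go through the tuples $(K_1,\dots,K_k)\in\Lambda_1\times\dots\times\Lambda_k$ in lexicographic order. For each one, apply the claim for $j+1$ to the clause $R'\vee K_1\vee\dots\vee K_k$ and the lines $K_i$.

Condition (i) holds for $K_i=L_i$ by the choice of $R'$. Any other $K_i$ has an existential literal of level $j+1$, so it retains all literals of $\hat K_i$ of level at most $j+1$. For condition (ii), let $L$ be a $(j+1)$-clause that precedes $K_i$. If $L$ is a $j$-clause, then $R\vee L$ is known by assumption. Otherwise $L\in\Lambda_i$, and the tuple with $L$ in place of $K_i$ has already been treated.

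The last tuple makes $R'$ known. There are at most $N^k$ tuples, which gives the bound.
\end{proof}

Fix $d$, and consider only QBFs with $d$ universal blocks. Call a refutation system \emph{closed under disjunction} if it refutes $\Phi^\vee$ in size polynomial in $|\Phi|$ and the size of its smallest refutation of $\Phi$.

\begin{corollary}\label{cor:core}
For each fixed $d$, $\Q\Res$ is, up to simulation, the strongest system that is closed under disjunction and is simulated by $\QCDCL(\Dtrv)$.
\end{corollary}

\begin{proof}
The system $\Q\Res$ has both properties, by Proposition~\ref{prop:converse} and Section~\ref{sec:qcdcl}. In any system with both properties, a refutation of $\Phi$ gives a $\QCDCL(\Dtrv)$ refutation of $\Phi^\vee$ of polynomially related size. Lemma~\ref{lem:onesided} and Theorem~\ref{thm:lift} turn this into a $\Q\Res$ refutation of $\Phi$.
\end{proof}

\subsection{From the trivial scheme to other schemes}

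The $\mathtt{DoubleLongEq}$ formulas of \cite{CM25} contain extra clauses whose purpose is to stop $\Drrs$ from removing dependencies. We use the same idea in a form that works for all normal schemes at once.

\begin{definition}
The formula $\Pad(\Phi)$ extends $\Phi$ by an outermost existential \emph{guard} $g_y$ for each variable $y$ of $\Phi$, by two innermost existential variables $h,h'$, and by the clauses
\[
\begin{array}{lll}
g_u\vee u\vee h,&\quad g_u\vee\bar u\vee h'&\quad\text{for each universal variable $u$ of $\Phi$},\\
g_e\vee\bar h\vee e,&\quad g_e\vee\bar h'\vee\bar e&\quad\text{for each existential variable $e$ of $\Phi$}.
\end{array}
\]
\end{definition}

\begin{lemma}\label{lem:pad}
Let $\D$ be monotone, and suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $\D$ is simple.
\item[(b)] $\Q(\D)\Res$ is sound, and for each $(u,e)\in\Dtrv(\Phi)$ with $u$ universal, the matrix of $\Phi$ is satisfied by an assignment that leaves $u$ and $e$ unset.
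\end{enumerate}
Then for each $(u,e)\in\Dtrv(\Phi)$ with $u$ universal, $\D(\Pad(\Phi))$ contains $(u,e)$, $(u,h)$ and $(u,h')$. Moreover, every $\LDQ(\D)\Res$ refutation of $\Pad(\Phi)$ is an $\LDQ\Res$ refutation of $\Phi$, and every $\mLDQ(\D)\Res$ refutation of $\Pad(\Phi)$ is an $\mLDQ\Res$ refutation of $\Phi$.
\end{lemma}

\begin{proof}
Let $\tau$ assign all variables except $u,e,h,h'$, with $g_u=g_e=0$ and all other guards equal to $1$. In case (b), choose $\tau$ so that it satisfies the matrix of $\Phi$. The formula $\Theta=\Pad(\Phi)[\tau]$ has the prefix $\forall u\,\exists e\,h\,h'$ and contains the clauses
\[
u\vee h,\qquad \bar h\vee e,\qquad \bar e\vee\bar h',\qquad h'\vee\bar u .
\]

Suppose one of the three pairs is missing from $\D(\Pad(\Phi))$. By monotonicity it is missing from $\D(\Theta)$. If the pair is $(u,e)$, derive $u\vee e$ and $\bar u\vee\bar e$, reduce both, and resolve. If it is $(u,h)$, reduce the first clause to $h$, and derive $e$, $\bar h'$, $\bar u$ and $\square$ in turn. The case $(u,h')$ is symmetric.

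In each case we have a $\Q(\D)\Res$ refutation of $\Theta$ in which both $u$ and $\bar u$ occur. In case (a), this contradicts simplicity. In case (b), it contradicts soundness: $\Theta$ then has only these four clauses, and it is true via $h=e=\bar u$ and $h'=u$.

Finally, guards are existential and occur only positively. So no clause containing a guard is used in a refutation. On the variables of $\Phi$, the rules for $\D$ and $\Dtrv$ coincide by the first part.
\end{proof}

We can now state the technique for QCDCL.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a false QBF with $d$ universal blocks, and let $\D$ be normal. The formula $\Pad(\Phi^\vee)$ has size $O((d+1)|\Phi|)$, and every $\QCDCL(\D)$ refutation of it has size at least $q(\Phi)$. For fixed $d$, it has a $\QCDCL(\D)$ refutation of size polynomial in $q(\Phi)+|\Phi|$.
\end{theorem}

\begin{proof}
For the lower bound, apply Lemma~\ref{lem:onesided}, Lemma~\ref{lem:pad}(a) and Theorem~\ref{thm:lift} in turn. For the upper bound, use Proposition~\ref{prop:converse} and the fact that $\QCDCL(\D)$ simulates $\Q\Res$.
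\end{proof}

The lower bound holds for every policy, including $\Dord$. The upper bound uses the policy of \cite[Theorem~6.9]{BB23}.

\subsection{The separating formulae}

\paragraph*{The $\OrEq_n$ formulas.}
The formula $\Eq_n$ has the prefix $\exists x_1\cdots x_n\,\forall u_1\cdots u_n\,\exists t_1\cdots t_n$ and the clauses
\[
A_a=x_a\vee u_a\vee t_a,\qquad B_a=\bar x_a\vee\bar u_a\vee t_a\qquad(a\in[n]),\qquad T=\bar t_1\vee\dots\vee\bar t_n .
\]
It is known that $q(\Eq_n)=2^{\Omega(n)}$ \cite{BBH19}. We assume $n\ge3$ throughout.

\begin{formula}
$\OrEq_n=\Pad(\Eq_n^\vee)$ is the padded disjunction of two copies of $\Eq_n$. It has three quantifier blocks and $O(n)$ literal occurrences.
\end{formula}

\begin{lemma}\label{lem:easy}
The formulas $\Eq_n^\vee$ and $\OrEq_n$ have a tree-like $\LDQ\Res$ refutation of length $4n+2$.
\end{lemma}

\begin{proof}
In copy $i$ we follow the short refutation of $\Eq_n$ from \cite{CM25} (see also \cite{BBM21}), carrying the literal $\bar s_i$ along. Resolve $\bar s_i\vee A_a$ with $\bar s_i\vee B_a$ to get $\bar s_i\vee u_a^*\vee t_a$. Resolve these $n$ clauses with $\bar s_i\vee T$ to get $\bar s_i\vee R_i$, where $R_i=u_1^*\vee\dots\vee u_n^*$ in the variables of copy $i$. Two steps with $s_1\vee s_2$ give $R_1\vee R_2$, which reduces to $\square$.
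\end{proof}

\begin{lemma}\label{lem:hard}
Let $\D$ be a monotone scheme for which $\Q(\D)\Res$ is sound. Then every $\mLDQ(\D)\Res$ refutation of $\OrEq_n$ has length $2^{\Omega(n)}$. Also, no clause of $\OrEq_n$ admits a $\D$-reduction.
\end{lemma}

\begin{proof}
We check hypothesis (b) of Lemma~\ref{lem:pad} for $\Eq_n^\vee$. First, the matrix of $\Eq_n$ can be satisfied with any one variable left unset. Choose an index $b$ different from the index of that variable. Set all $x_a=1$ and all $u_a=0$, set $t_b=0$, and set all other $t_a=1$. Every clause containing the chosen variable has a true literal on another variable, so the chosen variable can be unset.

Now consider a pair $(u,e)$. If both variables belong to the same copy of $\Eq_n$, satisfy the other copy and set only its selector to true. Otherwise each copy contains at most one of them. Then satisfy both copies, and set a selector other than $e$ to true.

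So Lemma~\ref{lem:pad} applies, and by Theorem~\ref{thm:lift} the length is at least $q(\Eq_n)$. Every clause containing a universal variable also contains a selector, $h$ or $h'$. By Lemma~\ref{lem:pad}, these block its reduction.
\end{proof}

Next we recall QCDCL with \emph{dependency learning} \cite{PSS19b}. The algorithm maintains a set of learnt dependencies, which is initially empty. It uses this set in place of the prefix for decisions and propagation. Conflict analysis, however, uses the rules of $\LDQ\Res$ for the actual prefix. A dependency is learnt only when a resolution step would violate the side condition. Otherwise, the algorithm learns the first asserting clause and backjumps.

While the set is empty, any variable may be decided, and unassigned universal literals never prevent a clause from propagating. In particular, $u^*\vee t$ can propagate $t$ even if $u$ is left of $t$. So Lemma~\ref{lem:onesided} does not apply.

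\begin{lemma}\label{lem:deplearn}
With suitable decisions, QCDCL with dependency learning refutes $\OrEq_n$ with $2n$ conflicts, without restarting and without learning any dependency.
\end{lemma}

\begin{proof}
The run never assigns a universal variable, a guard, $h$ or $h'$. So each padding clause keeps two unassigned existential literals and never propagates. Decisions are written in bold.

Work first in copy $1$. For $a=1,\dots,n-1$, the trail
\[
\boldsymbol{s_1},\,t_1,\dots,t_{a-1};\ \boldsymbol{\bar t_a},\,x_a
\]
makes $\bar s_1\vee B_a$ conflicting, and the antecedent of $x_a$ is $\bar s_1\vee A_a$. One resolution step gives the asserting clause $L_a=\bar s_1\vee u_a^*\vee t_a$. After backjumping, $L_a$ propagates $t_a$.

Once $t_{n-1}$ is propagated, the clause $\bar s_1\vee T$ propagates $\bar t_n$. Then $x_n$ is propagated, and $\bar s_1\vee B_n$ is conflicting. The analysis resolves it with $\bar s_1\vee A_n$, with $\bar s_1\vee T$, and with $L_{n-1},\dots,L_1$. The steps on the variables $t_a$ are legal because their premises share no universal variable. The first asserting clause is $\bar s_1\vee R_1$, with $R_1$ as in Lemma~\ref{lem:easy}.

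This clause propagates $\bar s_1$ before any decision, and $s_1\vee s_2$ then propagates $s_2$. Repeat the same $n$ conflicts in copy $2$. The last one occurs on a trail without decisions. Its analysis derives $\bar s_2\vee R_2$, then $s_1\vee R_2$, then $R_1\vee R_2$, and finally $\square$.
\end{proof}

\paragraph*{The $\NegOrEq_n$ formulas.}
For cube learning we negate the disjunction in the standard way and use a dual form of padding.

\begin{formula}
Let $C_1,\dots,C_m$ be the clauses of $\Eq_n^\vee$. To form $\NegOrEq_n$, exchange the two quantifiers in its prefix and add innermost existential variables $c_1,\dots,c_m$. Take the clauses
\[
c_1\vee\dots\vee c_m,\qquad \bar c_j\vee\bar\ell\quad(j\in[m],\ \ell\in C_j).
\]
For each pair $(e,u)$ in which $e$ is now existential, $u$ is now universal and $e$ is left of $u$, add an outermost existential guard $g_{e,u}$ and the clauses $g_{e,u}\vee e\vee u$ and $g_{e,u}\vee\bar e\vee\bar u$. The formula has size $O(n^2)$.
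\end{formula}

\subsection{Strength relations between the proof systems}

\begin{theorem}\label{thm:sep}
Let $\D$ be a monotone scheme for which $\Q(\D)\Res$ is sound; for instance, let $\D$ be normal. Then every $\QCDCL(\D)$ refutation of $\OrEq_n$ has size $2^{\Omega(n)}$, even if the clauses are first reduced using another such scheme. Consequently:
\begin{enumerate}
\item Neither $\QCDCL(\D)$ nor $\mLDQ(\D)\Res$ simulates tree-like $\LDQ\Res$. In particular, $\mLDQ\Res$ is exponentially weaker than $\LDQ\Res$.
\item Neither of them simulates QCDCL with dependency learning.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bound follows from Lemmas~\ref{lem:onesided} and~\ref{lem:hard}. By Lemma~\ref{lem:hard}, the preprocessing leaves the formula unchanged. The upper bounds are Lemmas~\ref{lem:easy} and~\ref{lem:deplearn}.
\end{proof}

Some hypothesis such as monotonicity is necessary. A scheme could recognise the false formulas $\OrEq_n$, delete all pairs $(u,e)$ on them, and be trivial elsewhere. This scheme is fully exhibited, and it makes $\OrEq_n$ easy.

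\begin{theorem}\label{thm:true}
The formula $\NegOrEq_n$ has an $\LDQ\TRes$ verification of length $4n+2$. If $\D$ is monotone and $\Q(\D)\TRes$ is sound, then every $\QCDCL(\D)$ verification of it has size $2^{\Omega(n)}$.
\end{theorem}

\begin{proof}
For the upper bound, take the cube consisting of $\neg C_j$, the literal $c_j$, the literals $\bar c_{j'}$ for $j'\ne j$, and all guards. It satisfies the matrix. Reduce the $c$-literals from these cubes and follow the dual of the refutation in Lemma~\ref{lem:easy}. The guards occur in one polarity, and they are reduced at the end.

For the lower bound, we first show that every guarded pair $(e,u)$ is in $\D$. Since $n\ge3$, some $C_j$ contains neither variable. Falsify $C_j$, set $c_j=1$, and set the other $c$-variables to $0$. Set $g_{e,u}=0$ and the other guards to $1$. Assign all remaining variables except $e$ and $u$ arbitrarily. What is left is the false formula
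\[
\exists e\,\forall u\cdot(e\vee u)\wedge(\bar e\vee\bar u).
\]
If $(e,u)$ were missing from $\D(\NegOrEq_n)$, it would be missing here too. Then the axioms $e\wedge\bar u$ and $\bar e\wedge u$ would reduce to $\bar u$ and $u$, and resolve to $\top$. This contradicts soundness.

Now take a $\QCDCL(\D)$ verification, and extract a one-sided term derivation by Lemma~\ref{lem:onesided}. Each axiom cube contains some $c_j$, and hence contains $\neg C_j$. Delete all literals on guards and on $c$-variables; these variables are never pivots. Then negate every cube. Since all guarded pairs are in $\D$, the result is an $\mLDQ\Res$ refutation of $\Eq_n^\vee$ from non-tautological supersets of its clauses. By Theorem~\ref{thm:lift}, its length is at least $q(\Eq_n)$.
\end{proof}

Finally, we show that the extra schemes admitted by Theorem~\ref{thm:sound} can help. The formula $\LQP_n$ has the prefix $\exists x_1\cdots x_n\,\forall z\,\exists t_2\cdots t_n$. For each clause $C$ in the usual encodings of $t_2=x_1\oplus x_2$ and $t_a=t_{a-1}\oplus x_a$ $(3\le a\le n)$, its matrix contains $C\vee z$ and $C\vee\bar z$. It also contains $z\vee t_n$ and $\bar z\vee\bar t_n$. These formulas require $\LDQ\Res$ refutations of exponential size \cite{BCJ19}.

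\begin{theorem}\label{thm:gain}
The formulas $\Pad(\LQP_n)$ are refuted with a single trail in the sound system $\QCDCL(\Ddef)$. For every normal $\D$, they require exponential size in $\LDQ(\D)\Res$, and hence in $\QCDCL(\D)$.
\end{theorem}

\begin{proof}
Each $t_a$ is locally defined by its two inputs, taking $w=z$. So no $t_a$ depends on $z$ in $\Ddef$. The clause $z\vee t_n$ therefore propagates $t_n$ on the empty trail, and $\bar z\vee\bar t_n$ becomes conflicting. Reducing both clauses and resolving gives $\square$. The lower bound follows from Lemma~\ref{lem:pad}(a) and the bound of \cite{BCJ19}.
\end{proof}

\section{Conclusions}\label{sec:concl}

Free decisions, cube learning and normal dependency schemes, even in combination, do not give QCDCL the strength of long-distance resolution. What remains is a limitation of propagation: a learnt clause cannot propagate a variable that depends on one of its merged variables. On the padded disjunctions of Theorem~\ref{thm:main}, at any fixed number of alternations, this leaves QCDCL with the strength of Q-resolution up to a polynomial. The same limitation makes long-distance clause learning sound for every fully exhibited scheme. Dependency learning avoids the limitation, and its advantage on $\OrEq_n$ cannot be reproduced by freer decisions alone.

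Our hard formulas are built so that the scheme cannot remove the relevant dependencies. Is there a version of Theorem~\ref{thm:lift} for dependency sets that are not nested, with $\Q(\D)\Res$ as the target system? Our technique also cannot show hardness for formulas that are easy for $\Q\Res$, since it covers policies that simulate $\Q\Res$. Such bounds for $\Dord$ need arguments specific to that policy.

Two further questions arise. Does a constant number of copies of $\Phi$ suffice in Theorem~\ref{thm:main}, independently of $d$? And for which non-normal schemes can countermodels be extracted from one-sided refutations in polynomial time? The proof of Theorem~\ref{thm:sound} does not construct them.

\end{document}
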